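\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{Explicit Slepian--Wolf Encoders That Attain the Random Binning Exponent for Two Memoryless Sources}
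\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the error exponents of random binning can be attained without any random selection. For two memoryless sources over finite alphabets, we construct Slepian--Wolf encoders that are built and evaluated by a deterministic polynomial-time algorithm and do not depend on the source distribution. With side information at the decoder, they attain the error exponent and the excess--rate exponent of the typical semi--deterministic code of Tamir and Merhav, under minimum conditional entropy decoding, for every source and every upper semicontinuous rate function. When both sources are encoded, they attain the random binning exponent at all rate pairs. In particular, their error exponent is the best possible at fixed rates below the critical rate. For any number of encoders, and a source whose conditional self--informations have positive variances, a second, source-dependent construction attains the sphere--packing exponent at all rational rate vectors of the Slepian--Wolf region that are close enough to its boundary. All complexity claims concern construction and encoding. The decoders are not claimed to be efficient.
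\end{abstract}

\section{Introduction}

The error exponent of a sequence $\calB=\{\calB_n\}$ of Slepian--Wolf (SW) codes \cite{SW} is
\begin{align}
\mathsf{E}(\calB)=\liminf_{n\to\infty}\left\{-\tfrac1n\log \Pe(\calB_n)\right\}.
\end{align}
Its best value is known in a range of rates next to the SW limit. This was shown by Gallager \cite{GAL76} for coding with side information and by Csisz\'ar and K\"orner \cite{CK80} for several encoders. Later work treated linear codes \cite{C82}, expurgation \cite{CK81}, \cite{AD82}, and variable--rate coding \cite{Chen}, \cite{WM}. These results are existential: they show that a large family contains a good code, but give no efficient way to find one.

Tamir and Merhav \cite{TM} asked how a code performs once it has actually been drawn. They studied the semi--deterministic (SD) ensemble, which goes back to Oohama and Han \cite{OH94}. In this ensemble, large type classes are binned at random and small ones are encoded injectively. They found that, for the main decoders, the typical random code (TRC) has the same exponent as the ensemble average, in contrast to channel coding at low rates. The reason is a counting fact: whenever a type class is binned, each joint type of pairs from that class contains at least as many pairs as there are bins, on the exponential scale. The number of colliding pairs therefore averages out within a single code.

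This suggests a stronger possibility. If the source sequence already provides the averaging, the code might not have to be random at all. We prove that this is so. Call a sequence of encoders \emph{explicit} if a deterministic algorithm, with no advice or precomputed tables, computes the codeword of any source sequence in time polynomial in the blocklength. Our results are as follows.
\begin{enumerate}
\item For any two finite alphabets, Theorem \ref{Thm_packing} gives explicit encoders whose collision counts, averaged over any joint type class, obey the bounds of random binning. The cost is $o(n)$ extra bits.
\item With side information at the decoder, these encoders attain the SD exponents of \cite{TM} for every memoryless source and every rate function (Theorem \ref{Thm_SI}). The excess--rate exponent is preserved as well (Proposition \ref{Prop_excess}).
\item When two memoryless sources are encoded separately, the same encoders attain the random binning exponent at all rates (Theorem \ref{Thm_two}). Thus, in both settings, explicit codes attain the reliability function throughout the range in which the random binning and sphere--packing bounds determine it.
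\item For any number of encoders, and a memoryless source whose conditional self--informations have positive variances, explicit source-dependent encoders attain the reliability function at all rational rate vectors of the SW region within a fixed distance of its boundary (Theorem \ref{Thm_many}).
\end{enumerate}

Explicit SW codes have been constructed before. Uyematsu \cite{Uye} gave concatenated codes with polynomial-time encoding and decoding and an exponentially small error probability. Source polarization \cite{Arikan} reaches the SW limit with a subexponential error probability. These codes can be decoded efficiently, which we do not claim for ours, but their guaranteed exponents fall short of the optimal one. The same is true of explicit concatenated channel codes \cite{Forney}, \cite{Cher}. Random linear encoders \cite{C82} do attain the random binning exponent and are easy to evaluate, but they must be drawn at random. The efficient compressors of \cite{CR} and \cite{BZ} are randomized too. We know of no earlier explicit encoders that attain the optimal SW exponent for general memoryless sources.

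Our construction applies a nonlinear map to short blocks and then takes the syndrome of a nearly maximum distance separable (MDS) code. Two earlier ideas lie behind it. Thommesen \cite{Thom} showed that an MDS outer code with independently drawn inner codes attains the random coding exponent under maximum likelihood decoding; see also \cite{BJT}. We use his method of counting outer codewords by their supports. In the design of block ciphers, maps whose output differences are nearly uniform \cite{Nyberg} are combined with MDS layers \cite{Hong}. We need a version of this uniformity that holds on every joint type class, and jointly for two correlated inputs.

Section 2 fixes notation, and Section 3 states the problem and recalls what is needed from earlier work. Section 4 presents the construction and its exponents. Section 5 deals with more than two encoders. The longer proofs are in the appendices.

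\section{Notation Conventions}

Random variables are written in capital letters, their values in lower case, and sequences of length $n$ in boldface. All alphabets are finite. Logarithms are to base $2$, and $[t]_+=\max\{t,0\}$. Entropies under a distribution $Q$ are written $H_Q(U)$, $H_Q(U|V)$, and so on, and $D(Q\|P)$ is the Kullback--Leibler divergence. The infimum of an empty set is $+\infty$.

The type of $\bu$ is $\hat P_{\bu}$, its type class is $\calT(\bu)$, and $\hat H_{\bu\bv}(U|V)$ is the empirical conditional entropy. The class of a type $Q$ of length $n$ is $\calT(Q)$. Types of short blocks are denoted by Greek letters, and their classes by $T_\tau$, $T_\pi$, and so on. We use the standard estimates of the method of types \cite{CK11} without comment. The field with $q$ elements is $\FF_q$, and $q$ is always a power of $2$.

\section{Problem Formulation and Background}

\subsection{Problem Formulation}

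Let $(\bU,\bV)$ consist of $n$ independent copies of $(U,V)\sim P$ on $\calU\times\calV$, and put $A=|\calU||\calV|\ge2$. A \emph{rate function} $R(\cdot)$ is a nonnegative, real-valued, upper semicontinuous function on the distributions over $\calU$. A code has rate function $R(\cdot)$ if the codeword of $\bu$ has at most $nR(\hat P_{\bu})+o(n)$ bits, uniformly in $\bu$. A constant function gives fixed--rate coding. Our encoding algorithm receives $\bu$ and the integer $K=\lceil nR(\hat P_{\bu})\rceil$, so the cost of evaluating $R(\cdot)$ is not counted.

In the side information problem, the decoder sees $\bv$ and the codeword of $\bu$, and chooses among the sequences $\bu'$ that have this codeword. The maximum a posteriori (MAP) decoder maximizes $P(\bu',\bv)$. The minimum conditional entropy (MCE) decoder minimizes $\hat H_{\bu'\bv}(U|V)$. The generalized likelihood decoder (GLD) with a continuous metric $f$ picks $\bu'$ with probability proportional to $2^{nf(\hat P_{\bu'\bv})}$. Following \cite{TM}, the \emph{excess--rate event} with threshold $\Delta>0$ occurs when the codeword has at least $n(\hat H_{\bU\bV}(U|V)+\Delta)$ bits. We count all transmitted bits in this event.

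In the two-encoder problem, $\bu$ and $\bv$ are encoded separately, with rate functions $R_1(\cdot)$ and $R_2(\cdot)$, and both must be recovered.

\subsection{Background}

Define
\begin{align}
E_{\mathrm{MAP}}(R(\cdot))&=\inf_{Q:\,H_Q(U)\ge R(Q_U)}\left\{D(Q\|P)+[R(Q_U)-H_Q(U|V)]_+\right\},\\
E_{\mathrm{GLD}}(R(\cdot))&=\inf_{Q:\,H_Q(U)\ge R(Q_U)}\ \inf_{Q'}\Big\{D(Q\|P)\nonumber\\
&\qquad\qquad+\big[R(Q_U)-H_{Q'}(U|V)+[f(Q)-f(Q')]_+\big]_+\Big\},\\
E_{\mathrm{er}}(R(\cdot),\Delta)&=\inf_{Q:\,R(Q_U)\ge H_Q(U|V)+\Delta}D(Q\|P),
\end{align}
where $Q'$ ranges over the distributions with the same two marginals as $Q$. For continuous rate functions, it is shown in \cite{TM} that $E_{\mathrm{MAP}}$ is both the random binning exponent and the TRC exponent of the SD ensemble under MAP or MCE decoding. Likewise, $E_{\mathrm{GLD}}$ is its random binning exponent under the GLD, and $E_{\mathrm{er}}$ is its excess--rate exponent.

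We next recall the converse, for $J$ sources $U_1,\ldots,U_J$ with joint law $P$ and fixed rates $R_1,\ldots,R_J$. For $S\subseteq\{1,\ldots,J\}$, put $R(S)=\sum_{j\in S}R_j$, $H_S=H_P(U_S|U_{S^c})$, and
\begin{align}
F_S(\rho)=\log\sum_{u_{S^c}}\Big[\sum_{u_S}P(u_S,u_{S^c})^{1/(1+\rho)}\Big]^{1+\rho},\qquad\rho\ge0.
\end{align}
The SW region is given by $R(S)\ge H_S$ for all $S$. The function $F_S$ is convex and analytic, with $F_S(0)=0$, $F_S'(0)=H_S$, and $F_S''(0)=(\ln2)\,\mathrm{Var}[\log P(U_S|U_{S^c})]$. The random binning and sphere--packing exponents are
\begin{align}\label{Er_Esp}
E_{\mathrm r}=\min_{S\ne\emptyset}\max_{0\le\rho\le1}\{\rho R(S)-F_S(\rho)\},\qquad
E_{\mathrm{sp}}=\min_{S\ne\emptyset}\sup_{\rho\ge0}\{\rho R(S)-F_S(\rho)\}.
\end{align}
The inner maximum in $E_{\mathrm r}$ equals $\min_Q\{D(Q\|P)+[R(S)-H_Q(U_S|U_{S^c})]_+\}$. If $R(S)<\sup_\rho F_S'(\rho)$, then no sequence of codes has an exponent above $\sup_{\rho\ge0}\{\rho R(S)-F_S(\rho)\}$. This is Gallager's bound \cite{GAL76}, \cite[Sec.~II]{Chen}, applied after merging the encoders in $S$ and revealing the other sources to the decoder.

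Finally, we need one result on algebraic codes.

\begin{lemma}[\cite{GS}, \cite{Shum}]\label{Lem_outer}
Let $\ell\ge8$ be a power of $2$, let $M=(\ell-1)\ell^{i}$ with $i\ge1$, and put $g=M/(\ell-1)$. For every $t\ge1$, one can compute, in deterministic time polynomial in $M+t$, a $t\times M$ matrix $\Gamma_t$ over $\FF_{\ell^2}$ in which every set of at most $t-g$ columns is linearly independent.
\end{lemma}

Indeed, the Garcia--Stichtenoth tower \cite{GS} has a curve over $\FF_{\ell^2}$ of genus at most $g$, with at least $M$ rational points besides the point at infinity. For $g<t<M$, its one-point code of degree $M-t+g-1$ has dimension at least $M-t$ and distance at least $t-g+1$. A generator matrix is computed in polynomial time in \cite{Shum}, and $\Gamma_t$ is a parity-check matrix, padded with zero rows if necessary. The cases $t\le g$ and $t\ge M$ are trivial.

Linear independence persists over every extension $\FF_q$ of $\FF_{\ell^2}$. Hence, for every set $I$ of coordinates,
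\begin{align}\label{support_count}
\big|\{\ba\in\FF_q^M\setminus\{0\}:\ \Gamma_t\ba=0,\ \mathrm{supp}(\ba)\subseteq I\}\big|\le q^{|I|-(t-g)}.
\end{align}
This holds also when the right-hand side is below $1$, since the set is then empty.

\section{Explicit Encoders and Their Exponents}

\subsection{The Construction}\label{Sec_construction}

A special case shows how the source can replace the ensemble. Let $U$ be a uniform bit and $V=U\oplus Z$, with $Z$ independent of $U$. Regard $\bu$ as an element of $\FF_{2^n}$, and send $K$ coordinates of $\bu^3$. For $\ba\ne0$, the map $\bu\mapsto(\bu+\ba)^3-\bu^3$ is at most two-to-one \cite{Nyberg}. So $\bU$ and $\bU+\ba$ share a bin with probability at most $2^{1-K}$, even given the noise, and this is all that the random binning argument requires.

For a general source, $\bU$ is far from uniform once its difference from a competing sequence is fixed. We therefore let the source randomize the difference itself. A suitable map on short blocks makes every nonzero block difference nearly uniform. A fixed linear map then acts on these differences as a random one would.

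The parameters are as follows.
\begin{itemize}
\item $\ell$ is the largest power of $2$ with $\ell^3\le\log n$, and $n$ is large enough that $\ell\ge8$.
\item The block length is $b=\ell^3$, and the number of blocks is $m=\lfloor n/b\rfloor$.
\item $M$ is the largest length in Lemma \ref{Lem_outer} not exceeding $n/\ell$. Thus $n/\ell^2<M\le n/\ell$.
\item $q$ is the least power of $\ell^2$ with $M\log q\ge2n\log A$. Thus $\log q=O(\ell^2)$ and $g\log q=O(n/\ell)$.
\end{itemize}
For a type $\tau$ of length $b$ over $\calU$ or $\calV$, let $G_\tau=\FF_q^{k_\tau}$, where $k_\tau$ is the least integer with $q^{k_\tau}\ge2|T_\tau|$. Then
\begin{align}\label{G_size}
2|T_\tau|\le|G_\tau|\le2q|T_\tau|.
\end{align}
The inner maps are injections $\phi:T_\tau\to G_\tau$, one for each type $\tau$ over $\calU$, and $\psi:T_\sigma\to G_\sigma$, one for each type $\sigma$ over $\calV$. For joint types $\pi,\pi'$ of length $b$, both with marginals $\tau$ and $\sigma$, define
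\begin{align}
\kappa_{\pi,\pi'}(a,c)=\frac{\big|\{((x,y),(x',y'))\in T_\pi\times T_{\pi'}:\ \phi(x')-\phi(x)=a,\ \psi(y')-\psi(y)=c\}\big|}{|T_\pi|}.
\end{align}
Injectivity gives $\kappa_{\pi,\pi'}(0,0)\le1$. The following lemma is proved in Appendix A.

\begin{lemma}\label{Lem_inner}
In deterministic time polynomial in $n$, one can compute a positive integer $L=O(b)$ and inner maps such that, for all $\pi,\pi'$ as above and all $(a,c)\ne(0,0)$,
\begin{align}\label{flat}
\kappa_{\pi,\pi'}(a,c)\le L\,\frac{|T_{\pi'}|}{|T_\tau|\,|T_\sigma|}.
\end{align}
\end{lemma}

To encode $\bu$ with a budget of $K$ bits, cut it into blocks $x_1,\ldots,x_m$, of types $\tau_1,\ldots,\tau_m$, and a tail of fewer than $b$ letters. Let $\Phi(\bu)\in\FF_q^M$ be the concatenation of $\phi(x_1),\ldots,\phi(x_m)$, padded with zeros. There is room for it, since
\[
\sum_ik_{\tau_i}\le\frac{n\log A}{\log q}+2m\le\frac M2+\frac{2M}{\ell}\le M.
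\]
Let $t$ be the least integer such that
\begin{align}\label{t_choice}
q^{t-g}\ge2^K(4qL)^m.
\end{align}
The codeword is
\begin{align}
\calB^{(1)}_K(\bu)=\big(\tau_1,\ldots,\tau_m,\ \text{the tail of }\bu,\ \Gamma_t\Phi(\bu)\big).
\end{align}
The block types and the tail form a header of fixed length, which determines $\hat P_{\bu}$. The encoder $\calB^{(2)}_K(\bv)$ is defined in the same way, with $\psi$ in place of $\phi$.

\subsection{Error Exponents and Universal Decoding}

Fix budgets $K_1,K_2$, a pair $(\bu,\bv)$, and a joint type $Q'$. Consider the pairs $(\bu',\bv')\in\calT(Q')$ with $\calB^{(1)}_{K_1}(\bu')=\calB^{(1)}_{K_1}(\bu)$ and $\calB^{(2)}_{K_2}(\bv')=\calB^{(2)}_{K_2}(\bv)$. Let $N_1(Q')$, $N_2(Q')$ and $N_{12}(Q')$ count those that differ from $(\bu,\bv)$ in the first sequence only, in the second only, and in both. The next result, proved in Appendix B, is the basis of this section.

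\begin{theorem}\label{Thm_packing}
For fixed finite alphabets, all sufficiently large $n$, and all nonnegative integer budgets, the following hold.
\begin{enumerate}
\item The codewords $\calB^{(1)}_K(\bu)$ and $\calB^{(2)}_K(\bv)$ are computable in deterministic time polynomial in $n+K$, and have at most $K+O(n/(\log n)^{1/3})$ bits.
\item If $|\calT(\bu)|\le2^K$, then no other sequence has the codeword $\calB^{(1)}_K(\bu)$. The same holds for the second encoder.
\item For all joint types $Q,Q'$, if $(\bU,\bV)$ is uniform on $\calT(Q)$, then
\begin{align}
\Exp N_1(Q')&\le2^{nH_{Q'}(U|V)-K_1},\label{N1}\\
\Exp N_2(Q')&\le2^{nH_{Q'}(V|U)-K_2},\label{N2}\\
\Exp N_{12}(Q')&\le2^{nH_{Q'}(U,V)-K_1-K_2}.\label{N12}
\end{align}
\end{enumerate}
\end{theorem}

The expectations are over the source alone. Taking $\calV=\calU$ and $Q$ supported on the diagonal, \eqref{N1} shows that at most $2^{nH_{Q'}(U,V)-K_1}$ pairs of distinct sequences of joint type $Q'$ share a bin. This is the high-probability value of the pair enumerator that governs the TRC analysis in \cite{TM}.

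The nonlinearity of the inner maps matters. Suppose that a binary linear map with $K_1+o(n)$ output bits satisfied \eqref{N1}, with $n$ even, and let $\ba$ be a nonzero word of even weight $w$ in its kernel. Then $\bu+\ba$ is balanced for an inverse polynomial fraction of the balanced words $\bu$. This forces $nh_2(w/n)\ge K_1-O(\log n)$, where $h_2$ is the binary entropy function. A linear version of Theorem \ref{Thm_packing} would therefore give binary codes on the Gilbert--Varshamov bound in deterministic polynomial time. The fastest such construction that we know takes time $2^{O(n/\sqrt{\log n})}$ \cite{GVsub}.

The next two theorems are proved in Appendix C. In both, $n$ need only exceed a number that depends on the alphabet sizes.

\begin{theorem}\label{Thm_SI}
Encode $\bu$ by $\calB^{(1)}_K$ with $K=\lceil nR(\hat P_{\bu})\rceil$, and let $\bv$ be available to the decoder. For every memoryless source $P$ on $\calU\times\calV$ and every rate function $R(\cdot)$,
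\begin{enumerate}
\item $\Pe\le(n+1)^{2A}\,2^{-nE_{\mathrm{MAP}}(R(\cdot))}$ under the MCE and MAP decoders;
\item $\Pe\le(n+1)^{2A}\,2^{-nE_{\mathrm{GLD}}(R(\cdot))}$ under the GLD, for every continuous metric $f$.
\end{enumerate}
\end{theorem}

At a fixed rate $R$, the exponent $E_{\mathrm{MAP}}$ is at least Gallager's random binning exponent, because it has the same objective and an extra constraint. Hence the code has the optimal exponent whenever $H_P(U|V)\le R<R_{\mathrm{cr}}$. Here $R_{\mathrm{cr}}=F'_{\{1\}}(1)$ is the critical rate, with $(U_1,U_2)=(U,V)$. Neither the encoder nor the MCE decoder depends on $P$.

For two encoders, write $R_1=R_1(Q_U)$ and $R_2=R_2(Q_V)$, and define
\begin{align}
E_1&=\inf_{Q:\,H_Q(U)\ge R_1}\{D(Q\|P)+[R_1-H_Q(U|V)]_+\},\\
E_2&=\inf_{Q:\,H_Q(V)\ge R_2}\{D(Q\|P)+[R_2-H_Q(V|U)]_+\},\\
E_{12}&=\inf_{Q:\,H_Q(U)\ge R_1,\ H_Q(V)\ge R_2}\{D(Q\|P)+[R_1+R_2-H_Q(U,V)]_+\}.
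\end{align}
Without the constraints, these are the three random binning exponents of \cite{CK80}. The constraints reflect the injective encoding of small type classes, as in \cite{OH94} and \cite{TM}.

\begin{theorem}\label{Thm_two}
Use the two encoders with budgets $\lceil nR_1(\hat P_{\bu})\rceil$ and $\lceil nR_2(\hat P_{\bv})\rceil$, and decode to a pair of least empirical joint entropy among those consistent with both codewords. For every memoryless source $P$ on $\calU\times\calV$ and all rate functions,
\begin{align}
\Pe\le3(n+1)^{2A}\,2^{-n\min\{E_1,E_2,E_{12}\}}.
\end{align}
\end{theorem}

At fixed rates, this exponent is at least $E_{\mathrm r}$ of \eqref{Er_Esp}. It is therefore optimal whenever some set $S$ attaining the minimum in $E_{\mathrm r}$ satisfies $R(S)<F_S'(1)$.

\subsection{The Trade--off with the Excess--Rate Exponent}

Our overhead is longer than the usual type index, but it does not reduce the excess--rate exponent.

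\begin{proposition}\label{Prop_excess}
For every memoryless source, every rate function, and every $\Delta>0$, the excess--rate exponent of the code of Theorem \ref{Thm_SI} is at least $E_{\mathrm{er}}(R(\cdot),\Delta)$.
\end{proposition}

\begin{proof}
By Theorem \ref{Thm_packing}, there is a sequence $\delta_n\to0$ such that the excess--rate event places the joint type in the compact set $\{Q:R(Q_U)+\delta_n\ge H_Q(U|V)+\Delta\}$. If this set is empty, the event has probability zero. Otherwise, its probability is at most $(n+1)^A2^{-nD(Q_n\|P)}$, where $Q_n$ minimizes the divergence over the set. By upper semicontinuity, every limit point $Q$ of $\{Q_n\}$ satisfies $R(Q_U)\ge H_Q(U|V)+\Delta$. Lower semicontinuity of the divergence gives $\liminf_nD(Q_n\|P)\ge E_{\mathrm{er}}(R(\cdot),\Delta)$.
\end{proof}

Thus every pair $(E_{\mathrm{MAP}}(R(\cdot)),E_{\mathrm{er}}(R(\cdot),\Delta))$ in the trade--off of \cite{TM} is attained by an explicit encoder and a universal decoder.

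\section{More Than Two Encoders}

Lemma \ref{Lem_inner} is possible because $|T_\pi||T_{\pi'}|\ge|T_\tau||T_\sigma|$: there are enough pairs of blocks to spread over all pairs of differences. For three nearly identical sources, the corresponding inequality fails, and no inner maps can make the triple of differences nearly uniform.

We use a different division of the rate in that case. Most of it goes to hashing each block separately, and a small fixed part goes to a global syndrome. Near the boundary of the SW region, this division does not reduce the exponent. It also weakens what the inner maps must do: their differences need only have exponentially small Fourier coefficients.

Call a source $P$ on $\calU_1\times\cdots\times\calU_J$ \emph{nondegenerate} if $\log P(U_S|U_{S^c})$ has positive variance for every nonempty $S$. When each alphabet has at least two letters, almost every source is nondegenerate. The following theorem is proved in Appendix D.

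\begin{theorem}\label{Thm_many}
For every $J$ and every nondegenerate memoryless source $P$, there is $\epsilon_0>0$ with the following property. For every rational rate vector in the SW region, there are explicit encoders, depending on $P$ and the rates, with codeword lengths $nR_j+o(n)$, such that under MAP decoding
\begin{align}
\mathsf E(\calB)\ge\min\{E_{\mathrm{sp}},\epsilon_0\}.
\end{align}
If $E_{\mathrm{sp}}\le\epsilon_0$, no sequence of codes with these rates has a larger exponent.
\end{theorem}

By nondegeneracy, the term of $S$ in $E_{\mathrm{sp}}$ tends to zero as $R(S)$ decreases to $H_S$. So the condition $E_{\mathrm{sp}}\le\epsilon_0$ holds within a fixed distance of the whole boundary, including the corners at which several constraints are active.

Several limitations should be stated. Our decoders search a bin exhaustively. The rate overhead vanishes very slowly, so the constructions are of asymptotic interest only. For $J\ge3$, we do not prove that $E_{\mathrm r}$ is attained far from the boundary. Finally, we do not reach the expurgated exponent of \cite{CK81} at the high rates where it exceeds the SD exponent, so the gap displayed in \cite{TM} remains for our encoders.

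\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{Lem_inner}}

We begin with a general statement, proved by the method of pessimistic estimators \cite{Rag}. For a nonnegative function $w$ on $T\times T$, let $\|w\|$ be the sum of its values.

\begin{lemma}\label{Lem_scramble}
Let $T$ be a finite set, let $G$ be a finite vector space of characteristic $2$ with $|G|\ge2|T|$, and let $\calW$ be a finite family of rational-valued functions $w:T\times T\to[0,1]$. In deterministic time polynomial in $|G|$ and the size of the input, one can find an injection $\phi:T\to G$ such that, for all $w\in\calW$ and $a\ne0$,
\begin{align}\label{scramble}
\sum_{x,x':\ \phi(x')-\phi(x)=a}w(x,x')\le\frac{2\|w\|}{|T|}+2\log(|\calW||G|).
\end{align}
\end{lemma}

\begin{proof}
List $T$ as $x_1,x_2,\ldots$, and assign distinct values $\phi(x_k)$ in this order. Put $w_{ik}=\frac12[w(x_i,x_k)+w(x_k,x_i)]$ and
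\[
X_k(w,a)=\sum_{i<k}w_{ik}\IND\{\phi(x_k)-\phi(x_i)=a\},\qquad\mu_k(w)=\frac1{|T|}\sum_{i<k}w_{ik}.
\]
At most one term of $X_k$ is nonzero, so $0\le X_k\le1$. Since $a=-a\ne0$, the left-hand side of \eqref{scramble} equals $2\sum_kX_k(w,a)$. Also, $\sum_k\mu_k(w)\le\|w\|/(2|T|)$.

Define
\[
\Psi_k=\sum_{w\in\calW}\sum_{a\ne0}\prod_{i\le k}\frac{1+X_i(w,a)}{1+\mu_i(w)}.
\]
At step $k$, at least $|T|$ values are unused. If $\phi(x_k)$ were uniform over them, the mean of $X_k(w,a)$ would be at most $\mu_k(w)$, and so the mean of $\Psi_k$ would be at most $\Psi_{k-1}$. We choose the unused value that minimizes $\Psi_k$. This takes polynomially many operations on rationals of polynomial length.

At the end, every summand of $\Psi_{|T|}$ is at most $\Psi_0\le|\calW||G|$. Since $2^X\le1+X$ on $[0,1]$ and $1+\mu\le2^{2\mu}$, we get
\[
\sum_kX_k(w,a)\le2\sum_k\mu_k(w)+\log(|\calW||G|),
\]
which gives \eqref{scramble}.
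\end{proof}

Every family used below has at most $(b+1)^{2A}\cdot2qA^b$ members, and every space $G$ has at most $2qA^b$ elements. Put
\[
L=2+2\left\lceil\log\big((b+1)^{2A}(2qA^b)^2\big)\right\rceil=O(b).
\]
If $\|w\|/|T|\le r$ and $r\ge1$, then the right-hand side of \eqref{scramble} is at most $Lr$. Since $b\le\log n$, all applications of Lemma \ref{Lem_scramble} together take time polynomial in $n$.

\subsubsection*{Step 1: The Maps $\psi$}

Fix $\sigma$. For each $\tau$, and all $\pi,\pi'$ with marginals $\tau,\sigma$, define on $T_\sigma\times T_\sigma$
\[
w(y,y')=\frac{|T_\sigma|}{|T_\pi|}\,\big|\{x:\ (x,y)\in T_\pi,\ (x,y')\in T_{\pi'}\}\big|.
\]
Each $y$ lies in $|T_\pi|/|T_\sigma|$ pairs of $T_\pi$, so $w\le1$. Each $(x,y)\in T_\pi$ admits $|T_{\pi'}|/|T_\tau|$ choices of $y'$, so $\|w\|/|T_\sigma|=|T_{\pi'}|/|T_\tau|\ge1$. Choose $\psi$ on $T_\sigma$ by Lemma \ref{Lem_scramble} for this family. For any injective $\phi$ and any $c\ne0$,
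\[
\kappa_{\pi,\pi'}(0,c)=\frac1{|T_\sigma|}\sum_{\psi(y')-\psi(y)=c}w(y,y')\le L\frac{|T_{\pi'}|}{|T_\tau||T_\sigma|}.
\]

\subsubsection*{Step 2: The Maps $\phi$}

Fix $\tau$. For each $\sigma$, all $\pi,\pi'$ with marginals $\tau,\sigma$, and each $c\in G_\sigma$, including $c=0$, define on $T_\tau\times T_\tau$
\[
w(x,x')=\frac{|T_\tau|}{|T_\pi|}\,\big|\{(y,y'):\ (x,y)\in T_\pi,\ (x',y')\in T_{\pi'},\ \psi(y')-\psi(y)=c\}\big|.
\]
Since $\psi$ is injective, each $y$ admits at most one $y'$, so $w\le1$. That $y'$ admits $|T_{\pi'}|/|T_\sigma|\ge1$ choices of $x'$, so $\|w\|/|T_\tau|\le|T_{\pi'}|/|T_\sigma|$. Choose $\phi$ on $T_\tau$ by Lemma \ref{Lem_scramble} for this family. For $a\ne0$ and every $c$,
\[
\kappa_{\pi,\pi'}(a,c)=\frac1{|T_\tau|}\sum_{\phi(x')-\phi(x)=a}w(x,x')\le L\frac{|T_{\pi'}|}{|T_\tau||T_\sigma|}.
\]
The two steps cover all $(a,c)\ne(0,0)$. \qed

\section*{Appendix B}
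\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{Thm_packing}}

\subsubsection*{Step 1: Time, Length, and Small Type Classes}

The field $\FF_q$ has $n^{o(1)}$ elements and can be built by exhaustive search. The time bound then follows from Lemmas \ref{Lem_outer} and \ref{Lem_inner}. The header has $O(m\log b+b)$ bits. By the minimality of $t$, the syndrome has
\[
t\log q\le K+m\log(4qL)+(g+1)\log q=K+O(n/\ell)
\]
bits. This proves the first part.

Two sequences with the same header have the same block types. The difference of their images under $\Phi$ is thus supported on $\sum_ik_{\tau_i}$ coordinates, and it is nonzero if the sequences are distinct. If $|\calT(\bu)|\le2^K$, then \eqref{G_size} and \eqref{t_choice} give
\[
q^{\sum_ik_{\tau_i}}\le(2q)^m\prod_i|T_{\tau_i}|\le(2q)^m|\calT(\bu)|\le q^{t-g}.
\]
The corresponding columns of $\Gamma_t$ are independent, which proves the second part.

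\subsubsection*{Step 2: Both Sequences Differ}

Condition on the tails of $\bU$ and $\bV$ and on the joint types $\pi_1,\ldots,\pi_m$ of their blocks. The block pairs are then independent, and the $i$th is uniform on $T_{\pi_i}$. Let $\tau_i,\sigma_i$ be the marginals of $\pi_i$, and let $t_1,t_2$ be the two syndrome lengths.

A pair $(\bu',\bv')$ with the same headers has the same tails, and its joint block types $\pi'_i$ have marginals $\tau_i,\sigma_i$. Fix such a sequence $(\pi'_i)$ that, with the tails, gives the overall type $Q'$. By independence, its expected contribution to $N_{12}(Q')$ is
\begin{align}\label{B_sum}
\sum_{\ba\ne0:\,\Gamma_{t_1}\ba=0}\ \sum_{\bc\ne0:\,\Gamma_{t_2}\bc=0}\ \prod_{i=1}^m\kappa_{\pi_i,\pi_i'}(a_i,c_i),
\end{align}
where $\ba\in\prod_iG_{\tau_i}$ and $\bc\in\prod_iG_{\sigma_i}$ are padded with zeros.

Group the terms by the set $\calI=\{i:(a_i,c_i)\ne(0,0)\}$. By \eqref{support_count}, at most
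\[
q^{-(t_1-g)-(t_2-g)}\prod_{i\in\calI}|G_{\tau_i}||G_{\sigma_i}|
\]
terms have a given $\calI$. By \eqref{flat}, each of them is at most $\prod_{i\in\calI}L|T_{\pi_i'}|/(|T_{\tau_i}||T_{\sigma_i}|)$. There are $2^m$ sets $\calI$. Using \eqref{G_size} and \eqref{t_choice}, we see that \eqref{B_sum} is at most
\[
2^m\,\frac{(4q^2L)^m}{2^{K_1+K_2}(4qL)^{2m}}\prod_{i=1}^m|T_{\pi_i'}|\le2^{-K_1-K_2}\prod_{i=1}^m|T_{\pi_i'}|.
\]
For different sequences $(\pi_i')$, the last product counts disjoint subsets of $\calT(Q')$. The sum of these products is therefore at most $2^{nH_{Q'}(U,V)}$. Removing the conditioning gives \eqref{N12}.

\subsubsection*{Step 3: One Sequence Differs}

For $N_1(Q')$, replace the sum over $\bc$ in \eqref{B_sum} by the single term $\bc=0$. At most $q^{-(t_1-g)}\prod_{i\in\calI}|G_{\tau_i}|$ terms now have a given $\calI$. Since $|T_{\pi_i'}|\ge|T_{\sigma_i}|$ for every $i$, the contribution of $(\pi_i')$ is at most
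\[
2^m\,\frac{(2qL)^m}{2^{K_1}(4qL)^m}\prod_{i=1}^m\frac{|T_{\pi_i'}|}{|T_{\sigma_i}|}=2^{-K_1}\prod_{i=1}^m\frac{|T_{\pi_i'}|}{|T_{\sigma_i}|}.
\]
For a fixed $\bv$, these products count disjoint sets of sequences $\bu'$ with $(\bu',\bv)\in\calT(Q')$. Their sum is at most $2^{nH_{Q'}(U|V)}$, which proves \eqref{N1}. The bound \eqref{flat} is symmetric in the two sources, so \eqref{N2} follows in the same way. \qed

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proofs of Theorems \ref{Thm_SI} and \ref{Thm_two}}

The source pair has joint type $Q$ with probability at most $2^{-nD(Q\|P)}$. Given this event, it is uniform on $\calT(Q)$ and the budgets are constants. Every candidate of the decoder has the same marginal types, because of the headers.

Consider first Theorem \ref{Thm_SI}. If $H_Q(U)<R(Q_U)$, there is no error, by the second part of Theorem \ref{Thm_packing}. Otherwise, a wrong candidate of joint type $Q'$ with $\bv$ is selected with probability at most $\omega(Q,Q')$, where
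\[
\omega(Q,Q')=\begin{cases}\IND\{H_{Q'}(U|V)\le H_Q(U|V)\}&\text{for the MCE decoder},\\2^{-n[f(Q)-f(Q')]_+}&\text{for the GLD}.\end{cases}
\]
By \eqref{N1}, the conditional error probability is at most
\[
\sum_{Q'}\min\left\{1,\ \omega(Q,Q')\,2^{-n(R(Q_U)-H_{Q'}(U|V))}\right\}.
\]
There are at most $(n+1)^{2A}$ pairs $(Q,Q')$. Multiplying by $2^{-nD(Q\|P)}$ and summing over $Q$ gives both bounds. The MAP decoder does at least as well as the MCE decoder.

For Theorem \ref{Thm_two}, an error requires that one of $N_1(Q')$, $N_2(Q')$, $N_{12}(Q')$ be positive for some $Q'$ with the marginals of $Q$ and with $H_{Q'}(U,V)\le H_Q(U,V)$. Since the marginals agree, the same inequality holds for both conditional entropies. By the second part of Theorem \ref{Thm_packing}, $N_1$ and $N_{12}$ vanish unless $H_Q(U)\ge R_1(Q_U)$, while $N_2$ and $N_{12}$ vanish unless $H_Q(V)\ge R_2(Q_V)$. Apply $\prob\{N\ge1\}\le\min\{1,\Exp N\}$ with \eqref{N1}--\eqref{N12}, and sum over $(Q,Q')$. The three events contribute at most $(n+1)^{2A}$ times $2^{-nE_1}$, $2^{-nE_2}$ and $2^{-nE_{12}}$, respectively. \qed

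\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{Thm_many}}

In this appendix, $A=\prod_j|\calU_j|$, and all code parameters are chosen anew.

\subsubsection*{Step 1: Constants That Depend Only on the Source}

Nondegeneracy gives $H_{\{j\}}>0$ for every $j$, so no $U_j$ is constant. We choose rationals $h>0$ and $\theta\in(0,1]$ such that $Q=P$ satisfies
\begin{align}
\max_{u_j}Q(u_j)&<2^{-h}&&\text{for all }j,\label{D_h}\\
-\tfrac1\theta\log\Exp_Q\big[Q(U_{S\setminus S'}|U_{S^c})^\theta\big]&>H_S-H_{S'}-\tfrac h2&&\text{for all }S'\subseteq S.\label{D_theta}
\end{align}
This is possible because, as $\theta\to0$, the left-hand side of \eqref{D_theta} tends to $H_P(U_{S\setminus S'}|U_{S^c})=H_S-H_{S'}$. Among the distributions with the same support as $P$, let $\calN$ be an open neighborhood of $P$, defined by rational bounds on the entries, on which both inequalities hold. The numbers $H_S$ always refer to $P$.

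Put $c=\theta h/16$. Choose rationals $h_S\in[H_S+2c,H_S+3c]$, and a rational $\gamma>0$ with $\gamma\le c/(2J)$ and $\gamma<\min_jH_{\{j\}}$. Put
\[
\sigma_0=\frac{\gamma}{3\log A},\qquad\eta=\gamma\sigma_0\le c.
\]
For $\rho\ge0$ and $s=1/(1+\rho)$, define the tilted distribution
\[
P_{S,\rho}(u)=2^{-F_S(\rho)}P(u)^s\Big[\sum_{u_S'}P(u_S',u_{S^c})^s\Big]^\rho.
\]
It has the support of $P$ and tends to $P$ as $\rho\to0$. Choose $\rho_0\in(0,1]$ such that, for all $S$,
\begin{align}\label{D_rho}
P_{S,\rho}\in\calN\ \text{ for }0\le\rho\le\rho_0,\qquad F_S'(\rho_0)\le H_S+\eta/2.
\end{align}
Finally, let
\[
\epsilon_0=\min_{S\ne\emptyset}\{\rho_0F_S'(\rho_0)-F_S(\rho_0)\}.
\]
This is positive, since $F_S$ is convex and $F_S''(0)>0$. By convexity and \eqref{D_rho},
\begin{align}\label{D_F}
\rho H_S\le F_S(\rho)\le\rho(H_S+\eta/2)\quad\text{for }0\le\rho\le\rho_0,\qquad\text{and}\qquad\epsilon_0\le\rho_0\eta/2.
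\end{align}

\subsubsection*{Step 2: The Encoders}

Let $\ell$ be the largest power of $2$ not exceeding $\log\log\log n$. Let $M$ be the largest length in Lemma \ref{Lem_outer} not exceeding $n/\ell$, and let $b=\lfloor n/M\rfloor$, so that $\ell\le b<\ell^2$. Let $q$ be the least power of $\ell^2$ with $q\ge A^{3b}$, and put $t=\lfloor n\gamma/\log q\rfloor$. Then
\begin{align}\label{D_param}
Mb=n-o(n),\qquad(t-g)\log q=n\gamma-o(n),\qquad(t-g)/M\to\sigma_0.
\end{align}
Put $r_j=R_j-\gamma>0$ and $r(S)=\sum_{j\in S}r_j$. Since the rates lie in the SW region,
\begin{align}\label{D_r}
r(S)\ge H_S-J\gamma\quad\text{for all }S.
\end{align}
Encoder $j$ uses a map $\lambda_j:\calU_j^b\to\{0,1\}^{\lceil br_j\rceil}$ and an injection $\phi_j:\calU_j^b\to\FF_q$. It cuts its sequence into $M$ blocks and a tail. It sends the tail, the value of $\lambda_j$ on each block, and the product of $\Gamma_t$ with the vector of values of $\phi_j$. The total length is $nR_j+o(n)$.

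\subsubsection*{Step 3: Choosing the Inner Maps}

For a distribution $Q$ and a set $S$, let $\Pi_{Q,S}$ be the following law of a pair $(X,X')$ of $J$-tuples of blocks. Draw $X\sim Q^b$, put $X'_{S^c}=X_{S^c}$, and let $X'_S$ be a conditionally independent copy of $X_S$ given $X_{S^c}$. This law is symmetric in $X$ and $X'$. Let $\calE_S$ be the event that $X_j\ne X_j'$ and $\lambda_j(X_j)=\lambda_j(X_j')$ for all $j\in S$. Fix a nontrivial additive character $\chi:\FF_q\to\{\pm1\}$. For $\alpha\in\FF_q^S$, put
\[
\hat\kappa_{Q,S}(\alpha)=\Exp_{\Pi_{Q,S}}\Big[\IND\{\calE_S\}\prod_{j\in S}\chi\big(\alpha_j(\phi_j(X_j')-\phi_j(X_j))\big)\Big].
\]
Let $L=2^{J+2}(b+1)^A$. We claim that, for large $n$, there are maps $\lambda_j$ and injections $\phi_j$ such that, for every type $Q\in\calN$ of length $b$ and every $S$,
\begin{align}\label{D_inner}
\hat\kappa_{Q,S}(0)\le L\,2^{-br(S)},\qquad|\hat\kappa_{Q,S}(\alpha)|\le2^{-bh_S}\quad\text{for }\alpha\ne0.
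\end{align}
These conditions compare rationals with rational powers of $2$, so they can be checked exactly. There are $2^{2^{O(b)}}=n^{o(1)}$ candidates for the maps. Once the claim is proved, exhaustive search therefore makes the encoders explicit.

Draw all values of the maps $\lambda_j$ independently and uniformly. The mean of $\hat\kappa_{Q,S}(0)$ is at most $2^{-br(S)}$. By Markov's inequality and the union bound, the first condition in \eqref{D_inner} holds for all $(Q,S)$ with probability at least $3/4$.

Next, fix $Q$, $S$ and $j\in S$, write $\Pi=\Pi_{Q,S}$, and define
\[
Y(x)=\Pi(\calE_S\,|\,X=x),\qquad\xi(z)=\Pi(\calE_S,\ X_j=z).
\]
Jensen's inequality and \eqref{D_h} give
\begin{align}\label{D_xi}
\sum_z\xi(z)^{1+\theta}\le2^{-b\theta h}\sum_xQ^b(x)Y(x)^{1+\theta}.
\end{align}
To bound the mean of $Y(x)^{1+\theta}$ over the maps, expand one factor $Y(x)$ as a sum over $x'$, and condition on $(x,x')\in\calE_S$. This event has probability at most $2^{-br(S)}$. Consider a third tuple $x''$, and let $S'=\{j'\in S:x''_{j'}\ne x'_{j'}\}$. The conditional probability that $(x,x'')\in\calE_S$ is at most $2^{-br(S')}$. The tuples $x''$ with a given $S'$ have total $\Pi(\cdot|x)$-probability at most $Q^b(x'_{S\setminus S'}|x_{S^c})$. By concavity and subadditivity of $y\mapsto y^\theta$,
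\[
\Exp_\lambda Y(x)^{1+\theta}\le2^{-br(S)}\sum_{x'}\Pi(x'|x)\sum_{S'\subseteq S}2^{-b\theta r(S')}Q^b(x'_{S\setminus S'}|x_{S^c})^\theta.
\]
Average over $x\sim Q^b$, so that $x'\sim Q^b$ too. Using \eqref{D_theta}, \eqref{D_r} and \eqref{D_xi}, we obtain
\[
\Exp_\lambda\sum_z\xi(z)^{1+\theta}\le2^J\,2^{-b[(1+\theta)(H_S-J\gamma)+\theta h/2]}.
\]
Now $\theta h/(2(1+\theta))\ge4c$ and $J\gamma\le c/2$. Apply Markov's inequality and a union bound over the polynomially many triples $(Q,S,j)$. With probability at least $3/4$, all of them satisfy
\begin{align}\label{D_norm}
\|\xi\|_2\le\|\xi\|_{1+\theta}\le b^{O(1)}\,2^{-b(H_S+7c/2)}.
\end{align}
Fix maps $\lambda_j$ that satisfy \eqref{D_norm} and the first condition in \eqref{D_inner}.

Now draw all values of the maps $\phi_j$ independently and uniformly. They are all injective with probability at least $1-JA^{-b}$. Let $\alpha\ne0$, choose $j\in S$ with $\alpha_j\ne0$, and condition on the maps other than $\phi_j$. The signs $\varepsilon_z=\chi(\alpha_j\phi_j(z))$ are independent and uniform, and
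\[
\hat\kappa_{Q,S}(\alpha)=\sum_{z\ne z'}w(z,z')\varepsilon_z\varepsilon_{z'},
\]
where $\sum_{z'}|w(z,z')|\le\xi(z)$ and, by symmetry, $\sum_{z'}|w(z',z)|\le\xi(z)$. This sum has mean zero, and flipping $\varepsilon_z$ changes it by at most $4\xi(z)$. The bounded differences inequality \cite{McD} and \eqref{D_norm} give
\[
\prob\{|\hat\kappa_{Q,S}(\alpha)|>2^{-bh_S}\}\le2\exp\left\{-\frac{2^{-2bh_S}}{8\|\xi\|_2^2}\right\}\le2\exp\left\{-\frac{2^{bc}}{b^{O(1)}}\right\}.
\]
There are only $2^{O(b)}$ triples $(Q,S,\alpha)$, so the claim follows.

\subsubsection*{Step 4: The Collision Probability}

Put $\bar R(S)=\min\{R(S),H_S+c\}$ and $\zeta=2^{-2b\gamma}$. Then $\zeta\ge1/q$ and $\zeta^J\ge2^{-bc}$. The two conditions in \eqref{D_inner} therefore imply, for all $\alpha$,
\begin{align}\label{D_combined}
|\hat\kappa_{Q,S}(\alpha)|\le L\,2^{-b(\bar R(S)-\gamma|S|)}\prod_{j\in S}\big(\zeta+\IND\{\alpha_j=0\}\big).
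\end{align}

A \emph{pattern} is a sequence $(S_1,\ldots,S_M)$ of sets of encoders with nonempty union $S$. Fix a pattern and types $Q_i\in\calN$ of length $b$, and draw the block pairs independently from the laws $\Pi_{Q_i,S_i}$. Let $p$ be the probability that $\calE_{S_i}$ occurs in every block $i$ and that all syndromes agree. For $j\in S$, let $\calI_j=\{i:j\in S_i\}$ and $\sigma_j=|\calI_j|/M$. On the event in question, the difference vector of encoder $j$ has support $\calI_j$ and lies in the kernel of $\Gamma_t$. So $p=0$ unless $|\calI_j|>t-g$ for all $j\in S$. By \eqref{D_param}, we may assume $\sigma_j\ge\sigma_0-o(1)$.

For $\bz$ uniform on $\FF_q^t$, we have $\IND\{\Gamma_t\ba=0\}=\Exp\,\chi(\bz^{\mathsf T}\Gamma_t\ba)$. Take independent uniform vectors $\bz_j$, $j\in S$, and let $\alpha_{ji}$ be the $i$th entry of $\bz_j^{\mathsf T}\Gamma_t$. Then
\begin{align}\label{D_fourier}
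p=\Exp\prod_{i=1}^M\hat\kappa_{Q_i,S_i}\big((\alpha_{ji})_{j\in S_i}\big).
\end{align}
For each $j$, any $t-g$ of the entries $\alpha_{ji}$ are independent and uniform. Since $1/q\le\zeta\le1$,
\begin{align*}
\Exp\prod_{i\in\calI_j}\big(\zeta+\IND\{\alpha_{ji}=0\}\big)&\le\sum_{I\subseteq\calI_j}\zeta^{|\calI_j|-|I|}q^{-\min\{|I|,\,t-g\}}\\
&\le2^M\max\{\zeta^{|\calI_j|},\,q^{-(t-g)}\}.
\end{align*}
Substitute \eqref{D_combined} into \eqref{D_fourier}, and use this estimate together with \eqref{D_param}. Since $L^M2^{JM}=2^{o(n)}$ and $\frac1M\sum_i|S_i|=\sum_{j\in S}\sigma_j$,
\begin{align}
-\frac1n\log p&\ge\frac1M\sum_i\bar R(S_i)+\gamma\sum_{j\in S}\big(\min\{2\sigma_j,1\}-\sigma_j\big)-o(1)\nonumber\\
&\ge\frac1M\sum_i\big[\bar R(S_i)+\eta\,|S\setminus S_i|\big]-o(1).\label{D_p}
\end{align}
The last line uses $\min\{\sigma_j,1-\sigma_j\}\ge\sigma_j(1-\sigma_j)\ge\sigma_0(1-\sigma_j)-o(1)$. The $o(1)$ terms are uniform over the patterns and the types.

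\subsubsection*{Step 5: The Error Probability}

The tails are known to the decoder, so let $\bu$ denote the $J$ source sequences without their tails. For a given pattern, let $\mathcal C(\bu)$ be the set of tuples $\bu'$ that have the same codewords as $\bu$ and that differ from $\bu$, in each block $i$, in exactly the components in $S_i$. A MAP error requires a pattern and some $\bu'\in\mathcal C(\bu)$ with $P(\bu')\ge P(\bu)$.

Fix $\rho\in(0,\rho_0]$ and $s=1/(1+\rho)$. As in \cite{GAL76}, the probability of this event for the given pattern is at most
\begin{align}\label{D_gal}
\sum_{\bu:\,P(\bu)>0}P(\bu)\Big[\sum_{\bu'\in\mathcal C(\bu)}\frac{P(\bu')^s}{P(\bu)^s}\Big]^\rho.
\end{align}
For every set $S'$, the tilted distribution satisfies
\[
P(u)=2^{F_{S'}(\rho)}P_{S',\rho}(u)\,P_{S',\rho}(u_{S'}|u_{S'^c})^\rho,
\]
and $P_{S',\rho}(u_{S'}|u_{S'^c})$ is proportional to $P(u)^s$ for fixed $u_{S'^c}$. Let $\tilde\Pi$ be the product over $i$ of the laws $\Pi_{P_{S_i,\rho},S_i}$. Then \eqref{D_gal} equals the left-hand side of
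\[
2^{b\sum_iF_{S_i}(\rho)}\sum_{\bu}\tilde\Pi(\bu)\,\tilde\Pi(\mathcal C(\bu)|\bu)^\rho\le2^{b\sum_iF_{S_i}(\rho)}\,\tilde\Pi\{\bU'\in\mathcal C(\bU)\}^\rho,
\]
and the inequality is Jensen's.

Round each $P_{S_i,\rho}$ to a type $Q_i$ of length $b$ with the same support, changing every entry by at most $1/b$. For large $n$, we have $Q_i\in\calN$ and $\Pi_{P_{S_i,\rho},S_i}\le C\,\Pi_{Q_i,S_i}$, with $C$ independent of $n$. Thus $\tilde\Pi\{\bU'\in\mathcal C(\bU)\}\le C^Mp$, with $p$ as in Step 4. By \eqref{D_p}, the exponent of \eqref{D_gal} is at least
\[
\min_{S'\subseteq S}\big\{\rho\bar R(S')+\rho\eta|S\setminus S'|-F_{S'}(\rho)\big\}-o(1).
\]
By \eqref{D_F} and $\bar R(S')\ge H_{S'}$, each term with $S'\ne S$ is at least $\rho\eta/2$. The same holds for $S'=S$ when $\bar R(S)=H_S+c$, because $c\ge\eta$. There are at most $2^{JM}=2^{o(n)}$ patterns. Hence the patterns with union $S$ together have exponent at least
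\begin{align}\label{D_final}
\min\{\rho R(S)-F_S(\rho),\ \rho\eta/2\}.
\end{align}
This holds for every $\rho\in[0,\rho_0]$, the case $\rho=0$ being trivial, and $\rho$ may depend on $S$.

If $R(S)\le F_S'(\rho_0)$, choose $\rho\le\rho_0$ with $F_S'(\rho)=R(S)$. This value maximizes $\rho R(S)-F_S(\rho)$ over all $\rho\ge0$. By \eqref{D_rho} and \eqref{D_F}, the maximum is at most $\rho\eta/2$, so \eqref{D_final} equals the term of $S$ in $E_{\mathrm{sp}}$. If $R(S)>F_S'(\rho_0)$, choose $\rho=\rho_0$, and then \eqref{D_final} is at least $\epsilon_0$. Taking the minimum over $S$ gives $\mathsf E(\calB)\ge\min\{E_{\mathrm{sp}},\epsilon_0\}$.

Finally, suppose that $E_{\mathrm{sp}}\le\epsilon_0$, and let $S$ attain the minimum in $E_{\mathrm{sp}}$. Then $R(S)\le F_S'(\rho_0)$, since otherwise its term would exceed $\epsilon_0$. The derivative $F_S'$ is strictly increasing, because $F_S$ is convex, analytic and not linear. So $R(S)<\sup_\rho F_S'(\rho)$, and the converse recalled in Section 3.2 shows that no code has an exponent above $E_{\mathrm{sp}}$. \qed

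\end{document}
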